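# Global Guarantees for Sparse Bayesian Learning of Exponential Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Bayesian Learning (SBL) is valued for its performance on correlated features, but its objective is not concave. Existing results that exclude spurious local maxima require rapidly decaying coefficients or many measurement vectors. We give a guarantee that needs neither, on a dictionary of coherence one. The signal is any sum of $k\le n/2400$ damped complex exponentials, observed once at $n$ equispaced times. For sufficiently small noise, the marginal likelihood has only one local maximum with at most $n$ features. It has exactly $k$ features and converges to the true model. No minimum separation is assumed. In the regime where Relevance Matching Pursuit reduces to Stepwise Regression, the bound on the number of features is automatic, and the algorithm with pole updates has a unique terminal model. The proof is a quantitative form of Earnshaw's theorem: the poles of a wrong model behave like point charges and have no stable equilibrium. We also construct spurious maxima for $k>n/5+1$, and for $k=3$ if the dictionary contains only undamped exponentials.

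## 1. Introduction

Decomposing a signal into a few damped sinusoids is a basic task in spectroscopy, array processing and system identification. It is a sparse recovery problem for the features

$$
\varphi(z)=(1,z,\dots,z^{n-1})^T\quad(z\in\mathbb C),\qquad \varphi(\infty)=(0,\dots,0,1)^T .
$$

We call $z$ the *pole* of the feature. Any $n$ distinct features are linearly independent, but nearby poles give arbitrarily correlated features. We observe

$$
y=y_0+\epsilon,\qquad y_0=\sum_{j=1}^k a_j\varphi(\zeta_j), \tag{1.1}
$$

with non-zero $a_j\in\mathbb C$ and distinct poles $\mathcal S=\{\zeta_1,\dots,\zeta_k\}$. Such a $y_0$ is *$k$-sparse*.

SBL gives each coefficient a centered Gaussian prior with its own variance (Tipping, 2001). A *model* consists of finitely many distinct poles $z_i$, $i\in\mathcal A$, with variances $\gamma_i>0$. Writing $\varphi_i=\varphi(z_i)$, its log marginal likelihood is, up to a constant,

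$$
\mathcal L=-y^*C^{-1}y-\log\det C,\qquad C=\sigma^2I+\sum_{i\in\mathcal A}\gamma_i\varphi_i\varphi_i^*. \tag{1.2}
$$

Ament & Gomes (2021) maximize the marginal likelihood over finite dictionaries with Relevance Matching Pursuit (RMP). They show that RMP turns into Stepwise Regression as $\sigma\to0$, and they observe that it performs well on highly correlated features. Their recovery guarantees concern the stepwise algorithms and require incoherence or full column rank. This leaves a central question about SBL open: on a coherent, overcomplete dictionary, why should a local maximum be the sparse solution?

**Contributions.** We answer this question for exponential features at high signal-to-noise ratio. Theorem 4.2 shows that, for every $k$-sparse signal with $k\le n/2400$, the only local maximum of (1.2) with linearly independent features is the correct one. Theorem 4.3 shows that, in the stepwise regime, RMP with pole updates can stop only at the correct model, however it is initialized. To our knowledge, these are the first guarantees of this kind for SBL that cover all signals of linear sparsity from one measurement vector. Theorem 5.1 shows that the constant $1/2400$ cannot be raised beyond $1/5$, and that the damped features are indispensable even when the signal is undamped. Proofs are in the appendices.

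## 2. Relevant Work

**Basis Pursuit.** Convex relaxation recovers undamped exponentials whose frequencies are separated by a constant multiple of $1/n$ (Candès & Fernandez-Granda, 2014). Some separation is necessary already for two components of opposite sign (Duval & Peyré, 2015). Prony's algebraic method needs no separation on exact data with $n\ge2k$. The signals studied here are therefore known to be recoverable. Our question is whether local ascent on the marginal likelihood recovers them.

**Stepwise Regression and Least Squares.** On continuous dictionaries, greedy selection is commonly combined with local optimization of the poles. For finite samples, basins of attraction of the least-squares objective have been established under separation conditions (Traonmilin & Aujol, 2018; Ferreira Da Costa & Chi, 2022). Global unimodality theorems exist for the infinite-data criteria of system identification (Åström & Söderström, 1974).

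**Sparse Bayesian Learning.** Wipf & Rao (2004) proved that the noiseless global optimum is maximally sparse, and that local optima on real dictionaries are attained with at most $n$ features. The closest result to ours is that of Wipf & Rao (2005), who exclude spurious optima when the magnitudes of the coefficients decay sufficiently fast. Wipf (2011) treats structured coherent dictionaries, and Wipf & Rao (2007) and Wipf (2023) obtain benign landscapes from multiple measurement vectors. The recent large-system analysis of Xiao & Slock (2026) for Gaussian dictionaries allows several stationary branches. Hansen et al. (2018) and Pote & Rao (2022) give gridless algorithms for undamped exponentials. The former combine additions, deletions and continuous updates, as we do below, and cap the model size at $n$.

## 3. Relevance Matching Pursuit off the Grid

### 3.1. SBL via Coordinate Ascent

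Denote the posterior means, the fit and the residual by

$$
x_i=\gamma_i\varphi_i^*C^{-1}y,\qquad \hat y=\sum_i x_i\varphi_i,\qquad r=y-\hat y=\sigma^2C^{-1}y .
$$

Let

$$
Q(z)=\frac{|\varphi(z)^*C^{-1}y|^2}{\varphi(z)^*C^{-1}\varphi(z)},
$$

and let $Q_i$ be the same ratio at $z_i$, with $C$ replaced by $C_{-i}=C-\gamma_i\varphi_i\varphi_i^*$. By the computation of Tipping & Faul (2003), adding a feature can increase $\mathcal L$ exactly when $Q>1$, and the best increase is $Q-1-\log Q$. The quantity $\sigma\sqrt Q$ is the normalized residual correlation that RMP thresholds.

### 3.2. Algorithm Design

Fix a threshold $\delta\ge\sigma$. We consider any algorithm that adds a feature when $\sigma^2Q(z)>\delta^2$, deletes one when $\sigma^2Q_i\le\delta^2$, and moves the active variances and poles along directions of ascent or positive curvature. No such step decreases $\mathcal L-(\kappa-1-\log\kappa)|\mathcal A|$, where $\kappa=\delta^2/\sigma^2$. The possible terminal models are as follows.

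**Definition 3.1.** A model is *critical* if the gradient of $\mathcal L$ in the active variances and poles vanishes. It is *$\delta$-stable* if

- **(F)** $\sigma^2Q(z)\le\delta^2$ for all $z$;
- **(B)** $\sigma^2Q_i>\delta^2$ for all $i\in\mathcal A$;
- **(U)** it is critical, and the Hessian of $\mathcal L$ in the active variances and poles is negative semidefinite.

A critical model has $Q_i>1$. Hence $\sigma$-stability consists of the first-order condition for inactive features and the second-order condition for active ones. Every local maximum of $\mathcal L$ is $\sigma$-stable, and we use "local maximum" in this inclusive sense.

### 3.3. The Noiseless Limit

For $I\subseteq\mathcal A$, let $\Phi_I$ have columns $\varphi_i$, $i\in I$. Let $R_I$ be the projection onto the orthogonal complement of its range, and let $E_I=\|R_Iy\|^2$ be the least-squares error. Put

$$
w_I=\det(\Phi_I^*\Phi_I)\prod_{i\in I}\frac{\gamma_i}{\sigma^2},\qquad Z=\sum_I w_I,\qquad g_i=\gamma_i\varphi_i^*C^{-1}\varphi_i,\qquad d=\sum_i g_i .
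$$

We call $d$ the *effective number of features*. The following identities are known from determinantal sampling (see Mutný et al., 2020). They express SBL as an average of least-squares fits.

**Lemma 3.2.** *We have $Z=\det(C/\sigma^2)$. If $I$ is drawn with probability $w_I/Z$, then $\mathbb P(i\in I)=g_i$ and $\mathbb E[R_I]=\sigma^2C^{-1}$.*

For at most $n$ fixed poles with non-zero least-squares coefficients $\hat x=\Phi_{\mathcal A}^+y$, optimizing the variances gives (see (A.6))

$$
-\mathcal L=\frac{E_{\mathcal A}}{\sigma^2}+(n-|\mathcal A|)\log\sigma^2+|\mathcal A|+V+o(1),\qquad
V=\log\det(\Phi_{\mathcal A}^*\Phi_{\mathcal A})+\sum_i\log|\hat x_i|^2. \tag{3.1}
$$

Stepwise Regression sees only $E_{\mathcal A}$, and it has a continuum of wrong terminal models. Indeed, $n$ generic features fit $y$ exactly, and none of them can be deleted if $\delta$ is small. Refining the poles by least squares does not help, since the error is already zero. The potential $V$, however, varies along the set of exact fits, and we will show that it destabilizes all the wrong ones.

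## 4. Recovery Guarantees

### 4.1. Theoretical Preliminaries

For finite poles, write

$$
q_I(z)=\prod_{i\in I}(z-z_i),\qquad \Delta_I=\prod_{i<l\in I}(z_i-z_l),\qquad q=q_{\mathcal A},\qquad c_i=x_iq'(z_i).
$$

Up to bounded factors, $|c_i|^2$ is the cost of deleting feature $i$ from the exact fit of $\hat y$. Asymptotic notation refers to sequences along which $n$ and $y_0$ are fixed.

**Proposition 4.1 (Instability).** *Let $y_0$ be $k$-sparse with $1\le k\le n/2400$. Consider a sequence of critical models with at most $n$ features whose poles converge. Assume that the limits and the $\zeta_j$ are finite and non-zero, and that*

1. *$\eta:=\sigma+\|\hat y-y_0\|\to0$;*
2. *$d\ge n-k$;*
3. *all but at most $10k$ indices satisfy $|c_i|\gtrsim\eta^{1/4}$.*

*Then (U) fails for all but finitely many of the models.*

The restriction to finite, non-zero poles is removed by a change of coordinate (Appendix A).

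The idea is electrostatic. A wrong exact fit has more than $n-k$ features. Along suitable families of such fits, $V$ is the sum of the Coulomb energy $-\log|\Delta_{\mathcal A}|^2$, a harmonic external potential, and the logarithm of a Gram determinant of size $n-|\mathcal A|<k$. By the principle of Earnshaw (1842), the first two terms admit no strictly stable equilibrium in the plane. The proof shows that the third has too little curvature to stabilize one.

### 4.2. The Marginal Likelihood

We say that a model *recovers* $y_0$ if it has exactly $k$ features and, after relabeling,

$$
\operatorname{dist}(z_j,\zeta_j)+\|x_j\varphi(z_j)-a_j\varphi(\zeta_j)\|\le K_0\,(\sigma^2+\|\epsilon\|)\qquad\text{for all }j .
$$

The distance is chordal, and $K_0$ depends only on $y_0$.

**Theorem 4.2.** *Let $y_0$ be $k$-sparse with $1\le k\le n/2400$. There is $\sigma_0=\sigma_0(y_0)>0$ such that, if $0<\sigma\le\sigma_0$ and $\|\epsilon\|\le\sigma_0\sigma$, exactly one $\sigma$-stable model has at most $n$ features. This model recovers $y_0$.*

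The poles and amplitudes are arbitrary. They affect the tolerable noise, but not the number of samples. Having at most $n$ features is the same as having linearly independent features, which is also the assumption behind the noiseless limit of Ament & Gomes (2021).

### 4.3. The Stepwise Regime

The algorithm RMP$_0$ of Ament & Gomes (2021) keeps $\delta$ fixed while $\sigma\to0$. In this regime, no assumption on the model is needed, and the noise may exceed $\sigma$.

**Theorem 4.3.** *Let $y_0$ be $k$-sparse with $1\le k\le n/2400$. There is $\delta_0=\delta_0(y_0)>0$ with the following property. For every $\delta\in(0,\delta_0]$, and for all sufficiently small $\sigma>0$ and $\|\epsilon\|$, exactly one model is $\delta$-stable. This model recovers $y_0$.*

Thus every other model, of any size, admits a forward step, a backward step or a local update.

## 5. Counterexamples

One might expect these results to extend to the identifiability limit $k=n/2$, or to the undamped dictionary used in line spectral estimation. Neither is the case.

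**Theorem 5.1.** *Let $\epsilon=0$.*

*(a) If $n/5+1<k\le n/2$, some $k$-sparse $y_0$ has, for all small $\sigma$, a $\sigma$-stable model with $n-k+1$ features.*

*(b) Let $n\ge6$ and restrict all poles to the unit circle, also in Definition 3.1. Then some $3$-sparse $y_0$ has, for all small $\sigma$, a $\sigma$-stable model with $n-2$ features.*

*These models are also $\delta$-stable for every small fixed $\delta$.*

For large $n$, Theorem 4.2 applies to the signal in (b). Enlarging the dictionary by damped features, none of which occurs in that signal, therefore destabilizes its spurious maximum.

## 6. Conclusion

On the dictionary of damped exponentials, the marginal likelihood contributes a potential that Stepwise Regression discards. This potential destabilizes every wrong terminal model, up to a sparsity proportional to $n$ and without any incoherence.

The results have three limitations. The noise thresholds are obtained by compactness and are not explicit. We characterize terminal models but do not bound the number of steps needed to reach them. Finally, for $\delta=\sigma$ we do not exclude local maxima with more than $n$ features. The best sparsity ratio, which lies between $1/2400$ and $1/5$, also remains to be determined.

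## References

- Ament, S. and Gomes, C. Sparse Bayesian learning via stepwise regression. *ICML*, 2021.
- Åström, K. J. and Söderström, T. Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. *IEEE Trans. Automat. Control*, 1974.
- Bochnak, J., Coste, M. and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Candès, E. and Fernandez-Granda, C. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 2014.
- Duval, V. and Peyré, G. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.*, 2015.
- Earnshaw, S. On the nature of the molecular forces which regulate the constitution of the luminiferous ether. *Trans. Camb. Phil. Soc.*, 1842.
- Ferreira Da Costa, M. and Chi, Y. Local geometry of nonconvex spike deconvolution from low-pass measurements. arXiv:2208.10073, 2022.
- Hansen, T. L., Fleury, B. H. and Rao, B. D. Superfast line spectral estimation. *IEEE Trans. Signal Process.*, 2018.
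- Mutný, M., Dereziński, M. and Krause, A. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.
- Pote, R. R. and Rao, B. D. Maximum likelihood-based gridless DoA estimation using structured covariance matrix recovery and SBL with grid refinement. arXiv:2210.03266, 2022.
- Tipping, M. E. Sparse Bayesian learning and the relevance vector machine. *JMLR*, 2001.
- Tipping, M. E. and Faul, A. Fast marginal likelihood maximisation for sparse Bayesian models. *AISTATS*, 2003.
- Traonmilin, Y. and Aujol, J.-F. The basins of attraction of the global minimizers of the non-convex sparse spike estimation problem. arXiv:1811.12000, 2018.
- Wipf, D. Sparse estimation with structured dictionaries. *NIPS*, 2011.
- Wipf, D. Marginalization is not marginal: no bad VAE local minima when learning optimal sparse representations. *ICML*, 2023.
- Wipf, D. and Rao, B. D. Sparse Bayesian learning for basis selection. *IEEE Trans. Signal Process.*, 2004.
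- Wipf, D. and Rao, B. D. Comparing the effects of different weight distributions on finding sparse representations. *NIPS*, 2005.
- Wipf, D. and Rao, B. D. An empirical Bayesian strategy for solving the simultaneous sparse approximation problem. *IEEE Trans. Signal Process.*, 2007.
- Xiao, F. and Slock, D. T. M. Large-system analysis of sparse Bayesian learning. arXiv:2609.06560, 2026.

## A. Preliminaries

Write $s=|\mathcal A|$, $N=y^*C^{-1}y$ and $F=\log Z+N$. For fixed $\sigma$, $F$ equals $-\mathcal L$ up to a constant. Derivatives in the poles are Wirtinger derivatives. We pass to subsequences freely, so that index sets are constant along a sequence.

**Proof of Lemma 3.2.** The formula for $Z$ is the expansion of a determinant in principal minors. Differentiating $\log Z$ in $\log\gamma_i$ gives $\mathbb P(i\in I)=g_i$. Now add an arbitrary vector $v$ as a feature of variance $\sigma^2$. This changes $Z$ to $Z(1+\sigma^2v^*C^{-1}v)$, and also to $Z+\sum_Iw_I\|R_Iv\|^2$. Comparing the two proves the last claim. ∎

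**Polynomials.** Let $\mathcal P_m$ be the space of polynomials of degree at most $m$. A vector $v\in\mathbb C^n$ acts on $\mathcal P_{n-1}$ by $v(p)=\sum_lv_lp_l$, so $\varphi(z)$ is evaluation at $z$. The Euclidean norm is dual to the norm of $L^2(\tau)$, where $\tau$ is normalized arc length on the unit circle.

For $|\alpha|<1$, consider the substitution

$$
p\mapsto(1+\bar\alpha z)^{n-1}\,p\Big(\frac{z+\alpha}{1+\bar\alpha z}\Big).
$$

It moves the poles by a Möbius map and rescales the features, which is absorbed in $\gamma$ and $x$. It replaces $\tau$ by a measure on the circle whose density tends uniformly to $1$ as $\alpha\to0$. Stability is unaffected.

We may therefore assume that all limit poles and all $\zeta_j$ are finite and non-zero, provided we allow $\tau$ to have a density with $\max/\min\le1.01$. We do so throughout, including in Proposition 4.1. Norms and adjoints refer to this $\tau$. The reversal $p\mapsto z^{n-1}p(1/z)$ preserves this setting.

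**First-order identities.** Let $u$ be the polynomial with $v(u)=y^*C^{-1}v$ for all $v$. Then $\|u\|=\|r\|/\sigma^2$ and $u(z_i)=\bar x_i/\gamma_i$. Put

$$
D(z)=\varphi(z)^*C^{-1}\varphi(z)-|u(z)|^2 .
$$

Differentiation gives $\partial F/\partial\gamma_i=D(z_i)$, $\partial F/\partial z_i=\gamma_i\,\partial D(z_i)$ and $\partial N/\partial z_i=-x_iu'(z_i)$. A critical model therefore satisfies

$$
x_iu(z_i)=\frac{|x_i|^2}{\gamma_i}=g_i,\qquad x_iu'(z_i)=\frac{\partial\log Z}{\partial z_i},\qquad N=y(u)=d+\frac{\|r\|^2}{\sigma^2}. \tag{A.1}
$$

By the Sherman–Morrison formula, it also satisfies

$$
Q_i=\frac1{1-g_i}=1+\gamma_i\varphi_i^*C_{-i}^{-1}\varphi_i\ \ge\ \frac{\gamma_i}{\sigma^2}\|R_{\mathcal A\setminus i}\varphi_i\|^2. \tag{A.2}
$$

Since $\int\varphi\varphi^*d\tau=I$ and $\sigma^2\operatorname{tr}C^{-1}=n-d$, clearing the denominator in (F) and integrating gives

$$
\|r\|^2\le\delta^2(n-d). \tag{A.3}
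$$

In particular, a $\sigma$-stable model has $N\le n$, $\|r\|=O(\sigma)$ and $\|u\|=O(1/\sigma)$.

**Gram determinants.** For a monic $p$ of degree at most $n$, let $G(p)$ be the Gram determinant of $p,zp,\dots,z^{n-1-\deg p}p$. Then

$$
\det(\Phi_I^*\Phi_I)=|\Delta_I|^2\,G(q_I)/G(1). \tag{A.4}
$$

To see this, complete the polynomials $z^lq_I$ to a basis of $\mathcal P_{n-1}$ with the Lagrange polynomials of the nodes in $I$. This basis has Gram determinant $G(1)/|\Delta_I|^2$, and the $\varphi_i$ are dual to the Lagrange polynomials. Jacobi's formula for the minors of an inverse matrix gives (A.4). The argument is valid for any inner product on $\mathcal P_{n-1}$.

The range of $\Phi_I$ is the annihilator of $q_I\mathcal P_{n-1-|I|}$. Hence $R_I$, $E_I$ and $\log G(q_I)$ extend smoothly to configurations with coinciding poles.

If $s\le n$, $\gamma_i=|x_i|^2/g_i$ and $J=\mathcal A\setminus I$, then (A.4) gives

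$$
w_I=\frac{G(q_I)}{G(1)}\,\frac{|\Delta_J|^2}{|\Delta_{\mathcal A}|^2}\prod_{i\in I}\frac{|c_i|^2}{\sigma^2g_i}. \tag{A.5}
$$

**A dichotomy.** Define

$$
P(z)=\hat y\Big(\frac{q(\cdot)-q(z)}{\cdot-z}\Big)=\sum_i\frac{x_iq(z)}{z-z_i},\qquad \Psi(z)=\frac{P(z)}{q(z)}-\sum_j\frac{a_j}{z-\zeta_j}.
$$

Then $c_i=P(z_i)=\hat y(q/(z-z_i))$. The coefficients of $z^{-1},\dots,z^{-n}$ in the expansion of $\Psi$ at infinity are the entries of $\hat y-y_0$.

Suppose that $s\le n$, that the poles converge, and that $y,\hat y\to y_0$. Then $q,P,\Psi$ have limits $q_0,P_0,\Psi_0$. Call the sequence *faithful* if $\Psi_0=0$, and *spurious* otherwise.

**Lemma A.1.** *Let $q_\circ$ be the denominator of $P_0/q_0$ in lowest terms. In the spurious case, $\deg q_\circ\ge n-k+1$. In both cases, if $E_I\to0$, then $q_\circ$ divides $\lim q_I$.*

*Proof.* We have $\Psi_0=O(z^{-n-1})$ at infinity, and its denominator has degree at most $\deg q_\circ+k$. This proves the first claim.

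If $E_I\to0$, then $y_0$ annihilates $(\lim q_I)\mathcal P_{n-1-|I|}$. With $J=\mathcal A\setminus I$, insert

$$
\frac{q(w)-q(z)}{w-z}=q_I(w)\frac{q_J(w)-q_J(z)}{w-z}+q_J(z)\frac{q_I(w)-q_I(z)}{w-z}
$$

in the definition of $P$. The first term is annihilated in the limit, so $\lim q_J$ divides $P_0$. ∎

**Lemma A.2.** *Suppose that $\|r\|=o(\sigma)$ and $\sigma^2C^{-1}\to R_{\mathcal T}$, where $\mathcal T$ is a set of fewer than $n$ distinct poles. Then there are arbitrarily small disjoint discs around the points of $\mathcal T$ for which the following statements eventually hold.*

*(a) A $\sigma$-stable model has at most one pole in each disc and none elsewhere.*

*(b) A critical model with a pole in each disc satisfies (F) with $\delta=\sigma$.*

*Proof.* On the Riemann sphere, $\sigma^2D/\|\varphi\|^2$ converges in $C^2$ to $\|R_{\mathcal T}\varphi\|^2/\|\varphi\|^2$. By Hermite interpolation, the limit vanishes only on $\mathcal T$ and has a positive definite Hessian there. So $\sigma^2D/\|\varphi\|^2$ is eventually strictly convex on the discs and positive outside them. It vanishes, together with its gradient, at each pole of a critical model. Condition (F) with $\delta=\sigma$ says that $D\ge0$. Both claims follow. ∎

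**The correct model.** For $s\le n$, put $\Gamma_\sigma=\operatorname{diag}(\gamma)+\sigma^2(\Phi_{\mathcal A}^*\Phi_{\mathcal A})^{-1}$. The Woodbury identity gives

$$
F+s\log\sigma^2=\frac{E_{\mathcal A}}{\sigma^2}+W_\sigma,\qquad W_\sigma=\log\det(\Phi_{\mathcal A}^*\Phi_{\mathcal A})+\log\det\Gamma_\sigma+\hat x^*\Gamma_\sigma^{-1}\hat x. \tag{A.6}
$$

On compact sets of models with distinct poles and positive variances, $W_\sigma$ is smooth in $\sigma^2$ up to $0$, and $\sigma^2C^{-1}=R_{\mathcal A}+O(\sigma^2)$. If no $\hat x_i$ vanishes, then $W_0$ has a unique, non-degenerate minimum over $\gamma$. It is attained at $\gamma_i=|\hat x_i|^2$ and equals $V+s$.

**Lemma A.3.** *Let $2k\le n$. There is a ball $\mathcal U$ of $k$-feature models around $(z_j,\gamma_j)=(\zeta_j,|a_j|^2)$ that contains exactly one critical model for all small $\sigma$ and $\|\epsilon\|$. This model recovers $y_0$, satisfies (U), and has $\|r\|=O(\sigma^2+\|\epsilon\|)$.*

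*Proof.* The critical equations are $\nabla_z(E_{\mathcal A}+\sigma^2W_\sigma)=0$ and $\nabla_\gamma W_\sigma=0$. They hold at the center of $\mathcal U$ for $\sigma=0$ and $\epsilon=0$. Their Jacobian there is block triangular, with diagonal blocks $\nabla_z^2E_{\mathcal A}$ and $\nabla_\gamma^2W_0$. Both are positive definite, the first because the $2k$ vectors $\varphi(\zeta_j),\varphi'(\zeta_j)$ are independent.

The implicit function theorem in $(\sigma^2,\epsilon)$ gives existence, uniqueness and the error bounds. By (A.6), the Hessian of $F$ is positive definite for small $\sigma$. ∎

## B. Proof of Proposition 4.1

We need an inequality of Bernstein type.

**Lemma B.1.** *If $p\in\mathcal P_{n-1}$ vanishes at distinct points $z_j$ of the closed unit disc, then*

$$
\sum_j|z_j|\,\Big\|\frac p{z-z_j}\Big\|_\tau^2\le1.01\,\frac{n^2}2\,\|p\|_\tau^2 .
$$

*Proof.* It suffices to prove this for arc length, without the factor $1.01$. Reflecting an outer zero in the circle changes $|p|$ there by a constant factor. By continuity, we may thus assume that all zeros $b$ of $p$ lie in the open disc.

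For $z=e^{i\theta}$, write $\frac{z+b}{2(z-b)}=\alpha_b+i\beta_b$. Then $\alpha_b\ge0$. With $\alpha=\sum_b\alpha_b$ and $\beta=\sum_b\beta_b$, we have

$$
\alpha+i\beta=\frac{zp'}p-\frac{\deg p}2,\qquad \frac{d|p|^2}{d\theta}=-2\beta|p|^2,\qquad \frac{d\beta_b}{d\theta}=\frac14-\alpha_b^2+\beta_b^2 .
$$

The derivative of $\beta|p|^2$ integrates to zero. Therefore

$$
\int|p|^2\sum_b\Big(\frac14+\alpha_b^2+\beta_b^2\Big)=2\int|p|^2\Big(\beta^2+\sum_b\alpha_b^2\Big)\le2\int\Big|zp'-\frac{\deg p}2p\Big|^2\le\frac{n^2}2\int|p|^2 .
$$

Finally, $\frac14+\alpha_b^2+\beta_b^2=\frac{1+|b|^2}{2|z-b|^2}\ge\frac{|b|}{|z-b|^2}$. ∎

Now suppose that (U) holds along a subsequence. Let $B$ consist of the exceptional indices of hypothesis 3 and the indices with $z_i\in\mathcal S$, so that $|B|\le11k$. Put

$$
K=\mathcal A\setminus B,\qquad M=\{j\in K:|z_j|\le1\}.
$$

Reversal changes each $c_i$ by a factor bounded above and below. Since $s\ge d\ge n-k$, we may therefore assume that

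$$
|M|\ge(n-12k)/2. \tag{B.1}
$$

**Step 1: deformations that preserve the fit.** Call $f=\sum_{j\in M}v_j/(z-z_j)$ *admissible* if

- (i) $f$ vanishes on $\mathcal S\cup\{z_i:i\in B\}$, a set of at most $11k$ points;
- (ii) $\hat y(z^lfq)=0$ for $0\le l<n-s$;
- (iii) $\hat y(fq/(z-z_i))=0$ for $i\in B$.

Together, (ii) and (iii) are at most $12k$ linear conditions. Write the Laurent series of $f$ at $z_j$ as

$$
f=\frac{v_j}{z-z_j}+f_j+f_j'(z-z_j)+\cdots.
$$

For small $t\in\mathbb C$, the monic polynomial $q_t=q(1+tf)$ has the roots

$$
z_j(t)=z_j-tv_j+t^2v_jf_j+O(t^3)\quad(j\in M),\qquad z_i(t)=z_i\quad(i\notin M). \tag{B.2}
$$

By (ii), $\hat y=\sum_ix_i(t)\varphi(z_i(t))$, where

$$
x_i(t)=\frac{c_i(t)}{q_t'(z_i(t))},\qquad c_i(t)=\hat y\Big(\frac{q_t}{z-z_i(t)}\Big).
$$

Set $\gamma_i(t)=|x_i(t)|^2/g_i$, with $g_i$ held at its initial value. By (i) and (iii), $c_i$ and $\gamma_i$ are constant for $i\in B$.

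For every model, $N$ is the minimum over $x$ of $\|y-\sum x_i\varphi_i\|^2/\sigma^2+\sum|x_i|^2/\gamma_i$. Hence $N(t)\le N(0)$ by (A.1). Condition (U) now implies that the quadratic Taylor term of $\log Z(t)$ at $t=0$ is non-negative.

**Step 2: the main part of $\log Z$.** Let $Z_K=\sum_{I\supseteq K}w_I$, and let $C_B=\sigma^2I+\sum_{i\in B}\gamma_i\varphi_i\varphi_i^*$. Then

$$
Z_K=\det(C_B/\sigma^2)\,\det(\Phi_K^*\,\sigma^2C_B^{-1}\,\Phi_K)\prod_{i\in K}\frac{\gamma_i}{\sigma^2}.
$$

The form $\sigma^2C_B^{-1}$ is dual to the norm of $L^2(\tau')$, where $\tau'=\tau+\sigma^{-2}\sum_{i\in B}\gamma_i\delta_{z_i}$. Let $G'$ denote the Gram determinant for $\tau'$. By (A.4), along the deformation,

$$
Z_K=\text{const}\cdot\frac{G'(q_K)}{|\Delta_K|^2}\prod_{i\in K}\Big|\frac{c_i}{q_B(z_i)}\Big|^2 .
$$

For $i\in K$, put $c_i^0=y_0(q/(z-z_i))$. By (i), $q_t(\zeta_j)=q(\zeta_j)$, so

$$
c_i^0(t)=\sum_j\frac{a_jq(\zeta_j)}{\zeta_j-z_i(t)}
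$$

is a fixed function of $z_i(t)$ alone. This is where the sparsity of $y_0$ enters. Also, $|c_i^0|\gtrsim\eta^{1/4}$, because $c_i-c_i^0=O(\eta)$. It follows that

$$
\log Z(t)=\log G'\big(q_K(1+tf)\big)-\log|\Delta_M(t)|^2+\operatorname{Re}\sum_{j\in M}\chi_j(z_j(t))+\Omega+\text{const}, \tag{B.3}
$$

where the $\chi_j$ are holomorphic near $z_j$ and independent of $f$, and

$$
\Omega=\log(Z/Z_K)+\sum_{i\in K}\log|c_i/c_i^0|^2 .
$$

We claim that $\Omega$ is the restriction of a function of the free variables $(z_j)_{j\in M}$, independent of $f$, whose Hessian is $o(1)$. Keep $c_i$ constant for $i\in B$. For $i\in K$, regard $c_i=\hat y(q/(z-z_i))$ and $c_i^0$ as polynomials in the poles. They have bounded coefficients, and their difference has coefficients $O(\eta)$. The sum in $\Omega$ therefore has second derivatives $O(\eta/\eta^{3/4})$.

For the first term, (A.5) gives

$$
\frac Z{Z_K}=\frac{\sum_{J\subseteq\mathcal A}m_J}{\sum_{J\subseteq B}m_J},\qquad m_J=|\Delta_J|^2\,G(q/q_J)\prod_{j\in J}\frac{\sigma^2g_j}{|c_j|^2}.
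$$

For $J\subseteq B$, the term $m_J$ is a constant times $G(q/q_J)$. Its share of the denominator thus has bounded derivatives up to order two. For $J\not\subseteq B$, the ratio $m_J/m_{J\cap B}$ is a function with bounded derivatives times $\prod_{j\in J\setminus B}\sigma^2/|c_j|^2$. This ratio and its first two derivatives are $O(\sigma^2/\eta)=O(\eta)$. The claim follows.

**Step 3: the second-order condition.** Let $(p_l)$ be an orthonormal basis of $q_K\mathcal P_{n-1-|K|}$ in $L^2(\tau')$, and define

$$
\|f\|_*^2=\sum_l\|fp_l\|_\tau^2 .
$$

The $p_l$ vanish at the poles indexed by $K$, so they are also orthonormal for $\tau+\sigma^{-2}\sum_{i\in\mathcal A}\gamma_i\delta_{z_i}$. For a full orthonormal basis of $\mathcal P_{n-1}$ with respect to this measure, the squared $\tau$-norms sum to $n-d$. Therefore

$$
\sum_l\|p_l\|_\tau^2\le k. \tag{B.4}
$$

Up to a constant, the first term of (B.3) is $\log\det(I+tX+\bar tX^*+|t|^2Y)$ for some matrix $X$, where $Y$ is the Gram matrix of the $fp_l$ in $L^2(\tau')$. Its quadratic term is at most $|t|^2\operatorname{tr}Y$. By (i), $\operatorname{tr}Y=\|f\|_*^2$.

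By (B.2), the other terms of (B.3) have the quadratic part

$$
\operatorname{Re}\,t^2\Big[-\sum_{i\ne j\in M}\frac{v_iv_j}{(z_i-z_j)^2}+\sum_{j\in M}(A_jv_j^2+A_j'v_jf_j)\Big]+o(1)\,|t|^2\|v\|^2 .
$$

The coefficients $A_j,A_j'$ do not depend on $f$, and we will need no bound on them. The first sum, with its sign, equals $\sum_jv_jf_j'$. The three leading Laurent coefficients of $f^2$ at $z_j$ are $v_j^2$, $2v_jf_j$ and $f_j^2+2v_jf_j'$. Hence the bracket equals $H(f,f)$, where

$$
H(f,\tilde f)=\Lambda(f\tilde f)-\frac12\sum_{j\in M}f_j\tilde f_j
$$

and $\Lambda$ is a linear functional.

Choosing the phase of $t$, we conclude from Step 1 that $|H(f,f)|\le\|f\|_*^2+o(1)\|v\|^2$. The admissible functions form a vector space, so polarization gives

$$
|H(f,\tilde f)|\le\tfrac12\big(\|f\|_*^2+\|\tilde f\|_*^2\big)+o(1)\big(\|v\|^2+\|\tilde v\|^2\big). \tag{B.5}
$$

**Step 4: eliminating $\Lambda$.** We compare two pairs of functions with the same product. Let $\ell=\lceil n/12\rceil$. For $\xi\in\mathbb C^M$, put

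$$
h_\xi=\frac1\ell\sum_{j\in M}\frac{z_j^{\ell+1}\xi_j}{z-z_j},\qquad f=z^{-\ell}h_\xi .
$$

If $h_\xi$ vanishes to order $2\ell$ at the origin, then $z^\ell f$, $f$ and $z^{-\ell}f$ are all combinations of the $1/(z-z_j)$, $j\in M$, with coefficients $O(\|\xi\|)$. Let $U$ be the space of $\xi$ for which this holds and all three functions are admissible. Condition (i) needs to be imposed only once, so

$$
\operatorname{codim}U\le2\ell+11k+3\cdot12k=2\ell+47k .
$$

The residue of $f$ at $z_j$ is $z_j\xi_j/\ell$. The constant Laurent coefficient of $z^{\pm\ell}f$ there is thus $z_j^{\pm\ell}(f_j\pm\xi_j)$, and

$$
H(z^\ell f,z^{-\ell}f)-H(f,f)=\frac12\sum_{j\in M}\xi_j^2 .
$$

Multiplication by a power of $z$ preserves $\|\cdot\|_*$, since $\tau$ lives on the unit circle. By (B.5),

$$
\Big|\sum_j\xi_j^2\Big|\le4\|h_\xi\|_*^2+o(1)\|\xi\|^2\qquad(\xi\in U). \tag{B.6}
$$

**Step 5: counting dimensions.** By (B.1) and $n\ge2400k$, the real space $U\cap\mathbb R^M$ has dimension at least

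$$
|M|-4\ell-94k\ \ge\ n/6-100k-4\ \ge\ 296k .
$$

Sum (B.6) over an orthonormal basis of this space. Each left side equals $1$. The terms $4\|h_\xi\|_*^2$ sum to at most the trace of this Hermitian form on $\mathbb C^M$. By Lemma B.1 and (B.4), that trace is

$$
\frac4{\ell^2}\sum_l\sum_{j\in M}|z_j|^{2\ell+2}\Big\|\frac{p_l}{z-z_j}\Big\|_\tau^2\le\frac{2.02\,n^2k}{\ell^2}\le291k .
$$

Thus $296k\le291k+o(1)$, a contradiction. ∎

## C. Proof of Theorem 4.2

If $\sigma$ and $\|\epsilon\|/\sigma$ are small, the model of Lemma A.3 is $\sigma$-stable by Lemma A.2(b). It remains to show that, for small $\sigma_0$, every $\sigma$-stable model with $s\le n$ lies in $\mathcal U$.

Suppose not. The derivatives of $F$ are rational functions, so the counterexamples form a semialgebraic set. We use two standard facts (Bochnak et al., 1998). A semialgebraic family of non-empty sets has a semialgebraic selection. A semialgebraic function of one variable has a convergent Puiseux expansion at $0^+$.

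These give a differentiable curve of counterexamples, parametrized by $\sigma\to0$, along which $s$ is constant and the poles converge. Moreover, both $\epsilon$ and $\sigma\,d\epsilon/d\sigma$ are $o(\sigma)$. By (A.3), $\hat y-y_0=O(\sigma)$, so the dichotomy of Appendix A applies.

By Lemma 3.2, $\mathbb E[E_I]=\sigma^2N\to0$. Lemma A.1 then shows that

$$
\mathbb P\big(q_\circ\text{ divides }\lim q_I\big)\to1. \tag{C.1}
$$

### C.1. The Spurious Case

We verify the hypotheses of Proposition 4.1. We have $\eta\asymp\sigma$, and (C.1) gives $d=\mathbb E|I|\ge n-k+1-o(1)$. It remains to count the small $c_i$.

The models on the curve are critical, so only the explicit dependence on $\sigma$ and $\epsilon$ contributes to the derivative of $F$:

$$
\frac{dF}{d\log\sigma^2}=-\sum_ig_i-\frac{\|r\|^2}{\sigma^2}+o(\sigma)\|u\|=-N+o(1)\ge-n-o(1).
$$

Integrating, and using $\log Z\le F$, gives

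$$
Z\le\sigma^{-2n-o(1)}. \tag{C.2}
$$

Consider a root of $q_0$ of multiplicity $\mu$, at which $P_0$ vanishes to order $\nu\ge0$. Then $\mu$ poles and $\nu$ zeros $b$ of $P$ converge to it, and $|P(z)|\asymp\prod_b|z-b|$ near it. List each of these zeros twice. For each entry in turn, select the nearest of the $\mu$ poles that has not yet been selected, as long as one remains.

Do this for all roots of $q_0$. Let $J$ be the set of selected indices and $I=\mathcal A\setminus J$. By Lemma A.1,

$$
|J|\le2\sum\min(\mu,\nu)=2(s-\deg q_\circ)\le2(s-n+k-1).
$$

In particular, $|J|\le n-|I|\le2k-2$.

If $z_j$ was selected for $b$, and $z_i$ is an unselected pole with the same limit, then $|z_i-z_j|\le2|z_i-b|$. Hence $|q_J(z_i)|\lesssim|P(z_i)|^2=|c_i|^2$ for $i\in I$, and

$$
|\Delta_{\mathcal A}/\Delta_J|=|\Delta_I|\prod_{i\in I}|q_J(z_i)|\lesssim\prod_{i\in I}|c_i|^2 .
$$

Since $g_i\le1$, formula (A.5) gives $Z\ge w_I\gtrsim\sigma^{-2|I|}\prod_{i\in I}|c_i|^{-2}$. Together with (C.2), this implies

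$$
\prod_{i\in I}|c_i|\ge\sigma^{2k-2+o(1)}.
$$

The $c_i$ are bounded, so at most $8k$ indices in $I$ have $|c_i|<\sigma^{1/4}$. Including $J$, there are at most $10k$ exceptional indices. Proposition 4.1 now contradicts (U).

### C.2. The Faithful Case

Let $\lambda_j=a_ju(\zeta_j)$ and $L=1+\max_j|\lambda_j|$. We claim that, for each $j$, there are an integer $1\le\nu_j\le n$ and a set $\mathcal A_j$ of indices whose poles tend to $\zeta_j$, such that

$$
\lambda_j=d_j-\frac{\pi_j}{\nu_j}+o(L),\qquad d_j=\sum_{i\in\mathcal A_j}g_i,\qquad \pi_j=\mathbb E\binom{|I\cap\mathcal A_j|}2. \tag{C.3}
$$

Write $\zeta=\zeta_j$ and $\Theta=(z-\zeta)\Psi$, which is holomorphic at $\zeta$. If $\Theta(\zeta)\to0$, then some pole $z_i$ equals $\zeta$ and $x_i\to a_j$. In that case $\lambda_j=g_ia_j/x_i$, and (C.3) holds with $\mathcal A_j=\{i\}$. We may therefore assume that $|\Theta(\zeta)|\gtrsim1$.

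*Finding a gap.* Fix a closed disc of radius $\rho_0$ around $\zeta$ that contains no other limit pole and no other point of $\mathcal S$. On its boundary, $\Theta\to0$ uniformly. Let $\nu(\rho)$ be the number of poles of $\Theta$ within distance $\rho$ of $\zeta$, minus the number of its zeros there. Jensen's formula gives

$$
\int_0^{\rho_0}\nu(\rho)\,\frac{d\rho}\rho\to\infty .
$$

The function $\nu$ is at most $n$ and has a bounded number of jumps. Hence there is an annulus $\rho_1<|z-\zeta|<\rho_2\le\rho_0$ without zeros or poles of $\Theta$, with $\rho_2/\rho_1\to\infty$, on which $\nu$ has a constant value $\nu_j\ge1$.

Let $\mathcal A_j=\{i:|z_i-\zeta|\le\rho_1\}$. Let $\oint$ denote the integral over a circle in the annulus, divided by $2\pi i$. By (A.1), $u\Psi$ has residue $g_i$ at $z_i$ and residue $-\lambda_l$ at $\zeta_l$, and the two are added if the points coincide. Thus $\oint u\Psi=d_j-\lambda_j$. We now evaluate $\oint u'\Theta$ in two ways.

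*First evaluation.* By (A.1),

$$
\oint u'\Theta=\sum_{i\in\mathcal A_j}(z_i-\zeta)\frac{\partial\log Z}{\partial z_i}=\mathbb E\sum_{i\in I\cap\mathcal A_j}(z_i-\zeta)\Big(\sum_{l\in I\setminus i}\frac1{z_i-z_l}+O(1)\Big),
$$

where the last step uses (A.4). A pair of indices in $\mathcal A_j$ contributes $1$. A pair with only one index in $\mathcal A_j$ contributes $O(\rho_1/\rho_2)$. Hence $\oint u'\Theta=\pi_j+o(1)$.

*Second evaluation.* Let $b$ run over the finite zeros and poles of $\Theta$ with multiplicity, with $e_b=1$ for zeros and $e_b=-1$ for poles. Then

$$
(z-\zeta)\frac{\Theta'}\Theta=-\nu_j+f_{\rm in}+f_{\rm out},\qquad
f_{\rm in}=\sum_{|b-\zeta|\le\rho_1}e_b\frac{b-\zeta}{z-b},\qquad
f_{\rm out}=\sum_{|b-\zeta|\ge\rho_2}e_b\frac{z-\zeta}{z-b}.
$$

Integration by parts gives

$$
\oint u'\Theta=\nu_j(d_j-\lambda_j)-\oint u\Psi f_{\rm in}-\oint u\Psi f_{\rm out}.
$$

The function $f_{\rm out}$ is holomorphic inside the contour, vanishes at $\zeta$, and is $o(1)$ at the poles in $\mathcal A_j$. Its integral is therefore $o(1)$.

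For $f_{\rm in}$, move the contour outward to infinity. The residues that are crossed contribute $o(L)$, since $f_{\rm in}=o(1)$ at those points. What remains is the coefficient of $z^{-1}$ in $u\Psi f_{\rm in}$ at infinity. It involves only the first $n$ coefficients of $\Psi$, which are $O(\sigma)$. The coefficients of $u$ are $O(1/\sigma)$ and those of $f_{\rm in}$ are $o(1)$, so this term is $o(1)$. Comparing the two evaluations proves (C.3).

*Conclusion.* The numbers $d_j$ and $\pi_j$ are bounded, so (C.3) shows that $L$ is bounded. Moreover,

$$
\sum_j\lambda_j=y_0(u)=N-\epsilon(u)=d+\frac{\|r\|^2}{\sigma^2}+o(1).
$$

Summing (C.3) over $j$ therefore gives

$$
\frac{\|r\|^2}{\sigma^2}+\Big(d-\sum_jd_j\Big)+\sum_j\frac{\pi_j}{\nu_j}\to0 .
$$

All three terms are non-negative. Hence $\|r\|=o(\sigma)$, and with probability tending to one, $I$ contains at most one index from each $\mathcal A_j$ and no other index. By (C.1), it contains exactly one from each.

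Lemma 3.2 now gives $\sigma^2C^{-1}\to R_{\mathcal S}$. By Lemma A.2(a), the model has exactly $k$ poles, which converge to the $\zeta_j$. Then $x_j\to a_j$ and $g_j\to1$, so $\gamma_j\to|a_j|^2$. The model eventually lies in $\mathcal U$, a contradiction. ∎

## D. Proof of Theorem 4.3

For $0\le s\le n$, the least-squares error of $y_0$ is a smooth, symmetric, semialgebraic function of $s$ poles on the Riemann sphere. A smooth semialgebraic function has finitely many critical values (Bochnak et al., 1998). Choose $\delta_0$ so that $n\delta_0^2$ is smaller than every positive critical value of these functions, and so that

$$
\delta_0<\min_j\|R_{\mathcal S\setminus\zeta_j}\,y_0\|.
$$

Fix $\delta\le\delta_0$.

*Existence.* For the model of Lemma A.3, the Cauchy–Schwarz inequality gives $\sigma^2Q(z)\le\sigma^2N\to0$, so (F) holds. By (A.2), $\liminf\sigma^2Q_j\ge\|R_{\mathcal S\setminus\zeta_j}y_0\|^2>\delta^2$, so (B) holds.

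*Uniqueness.* Suppose there are $\delta$-stable models outside $\mathcal U$ along a sequence with $\sigma\to0$ and $\epsilon\to0$. By (B) and (A.2), $1-g_i<\sigma^2/\delta^2$. Since $d\le n$, it follows that $s\le n$ eventually, and that $\mathbb P(I=\mathcal A)\to1$. We may assume that the poles converge.

We first show that $\hat y\to y_0$. Let $\partial$ be the sum of the derivatives $\partial/\partial z_i$ over all poles with a given limit. Differences between these poles are invariant under a common translation, so $\partial\log w_I=O(1)$ by (A.4). Differentiating $\sigma^2N=\mathbb E[E_I]$ gives

$$
\sigma^2\,\partial N=\partial E_{\mathcal A}+O\big(\mathbb P(I\ne\mathcal A)\big).
$$

By criticality, the left side equals $-\sigma^2\,\partial\log Z=O(\sigma^2)$. Hence $\partial E_{\mathcal A}\to0$. By symmetry, the partial derivatives with respect to coinciding poles are equal. The limit configuration is therefore a critical point of the least-squares error of $y_0$.

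By (A.3), $E_{\mathcal A}\le\|r\|^2\le n\delta^2$, so the corresponding critical value is zero. Thus $r=\mathbb E[R_Iy]\to0$ and $\hat y\to y_0$.

Next, (A.5) gives

$$
\frac{\sigma^2}{|c_i|^2}\asymp\frac{w_{\mathcal A\setminus i}}{w_{\mathcal A}}\le\frac{1-g_i}{\mathbb P(I=\mathcal A)}\lesssim\frac{\sigma^2}{\delta^2}.
$$

So all $|c_i|$ are bounded below, and $P_0$ and $q_0$ are coprime.

In the faithful case, it follows that $q_0=\prod_j(z-\zeta_j)$. Then $s=k$, $x_j\to a_j$ and $\gamma_j\to|a_j|^2$, so the models enter $\mathcal U$. In the spurious case, $d\to s\ge n-k+1$, and Proposition 4.1 contradicts (U). Both cases are impossible. ∎

## E. Proof of Theorem 5.1

**Lemma E.1.** *Let $s<n$ and $\epsilon=0$. Let $\mathcal K$ be a compact set of configurations of $s$ distinct poles on which no $\hat x_i$ vanishes. Suppose that $\mathcal K$ contains exact fits, and that the minimum of $V$ over them is attained only in the interior of $\mathcal K$. Then for all small $\sigma$ there is a $\sigma$-stable model with poles in $\mathcal K$. It is $\delta$-stable for every small fixed $\delta$. The same holds with poles restricted to the circle.*

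*Proof.* Minimize $F$ over the product of $\mathcal K$ and a compact box of positive variances that contains all values of $(|\hat x_i|^2)_i$ in its interior. Compare the minimizers with the best exact fit, using (A.6). This shows that their limit points are exact fits minimizing $W_0$, and then that $E_{\mathcal A}=o(\sigma^2)$.

The minimizers are thus eventually interior, which gives (U). Also $\|r\|=o(\sigma)$, so Lemma A.2(b) gives (F). On the circle, the proof of that lemma applies with arcs in place of discs. Condition (B) follows from (A.2). ∎

By (A.4), an exact fit has

$$
V=\sum_i\log|c_i|^2-\log|\Delta_{\mathcal A}|^2+\log G(q), \tag{E.1}
$$

where $\tau$ is now normalized arc length.

**Proof of (a).** Let $m=k-1$ and $s=n-m$, so that $m<s<4m$. Index coordinates from $0$, and let $y^\sharp=e_0+e_s$. The monic polynomials $q$ of degree $s$ for which $y^\sharp$ annihilates $q\mathcal P_{m-1}$ are

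$$
q=z^s-1+\psi,\qquad \psi=\sum_{l=1}^{s-m}\psi_lz^l .
$$

For these, $c_i=1/z_i$ and $\prod_i|z_i|=1$, so the first term of (E.1) vanishes. We expand the other two at $\psi=0$, setting $\psi_l=0$ for $l>s-m$.

Write the roots as $\omega^je^{\alpha_j}$, with $\omega=e^{2\pi i/s}$. Then $\sum_j\alpha_j=0$ and $\alpha_j=-\psi(\omega^j)/s+O(\|\psi\|^2)$. The term of $\log|\Delta_{\mathcal A}|^2$ that is linear in $\alpha$ vanishes by symmetry. Up to an error $O(\|\psi\|^3)$, the quadratic term is

$$
\operatorname{Re}\sum_{i<j}\frac{(\alpha_i-\alpha_j)^2}{4\sin^2(\pi(i-j)/s)}=\operatorname{Re}\sum_{l=1}^{s-1}\frac{l(s-l)}{2s}\,\psi_l\psi_{s-l}.
$$

Here we used $\sum_{j=1}^{s-1}\sin^2(\pi lj/s)/\sin^2(\pi j/s)=l(s-l)$.

The Gram matrix defining $G(q)$ is $2I+X+Y$. The Hermitian matrix $X$ is linear in $\psi$, with zero diagonal and entries of modulus $|\psi_l|$ on its $l$-th off-diagonals. The matrix $Y$ is quadratic in $\psi$, with trace $m\|\psi\|^2$. Hence $V$ has no linear term, and its quadratic term is

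$$
\frac m2\|\psi\|^2-\sum_{l<m}\frac{m-l}4|\psi_l|^2-\operatorname{Re}\sum_{m\le l\le s-m}\frac{l(s-l)}{2s}\,\psi_l\psi_{s-l}.
$$

This form is positive definite, because $l(s-l)/(2s)\le s/8<m/2$.

The $m$ linear equations defining the exact fits are independent. The non-degenerate minimum therefore persists for all signals near $y^\sharp$. Now $e_0=\varphi(0)$, and $e_s=e_{n-m}$ is a limit of divided differences of $m$ rescaled features near $\infty$. So there are $k$-sparse signals arbitrarily close to $y^\sharp$. Apply Lemma E.1 to one of them.

**Proof of (b).** Choose $\zeta_1,\zeta_2,\zeta_3$ in this order on an arc of the circle with endpoints $\zeta_1$ and $\zeta_3$. Let $q_{\mathcal S}=\prod_j(z-\zeta_j)$. Choose $s=n-2$ distinct points on the rest of the circle, with node polynomial $q$. The function $1/(qq_{\mathcal S})$ is $O(z^{-n-1})$ and has non-zero residues. Its partial fraction expansion therefore defines a $3$-sparse $y_0$ with poles $\zeta_j$, together with an exact fit by the $s$ chosen poles.

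Let $\mathcal K_0$ be the compact set of all $s$-tuples on the circle, repetitions allowed, that avoid the open arc and have $E_{\mathcal A}=0$. For each of them, with $\hat y=y_0$, we have $\Psi=O(z^{-n-1})$. Thus $\Psi=h/(qq_{\mathcal S})$ for a constant $h$, and

$$
h=-a_j\,q(\zeta_j)\,q_{\mathcal S}'(\zeta_j)\qquad(j=1,2,3).
$$

Since $q(\zeta_2)\ne0$, we have $h\ne0$. Consequently, no pole equals $\zeta_1$ or $\zeta_3$. By compactness, the numbers $|c_i|=|h/q_{\mathcal S}(z_i)|$ are bounded above and below on $\mathcal K_0$.

By (E.1), $V=-\log|\Delta_{\mathcal A}|^2+O(1)$ on $\mathcal K_0$, and this tends to infinity when poles collide. The minimizers of $V$ on $\mathcal K_0$ therefore form a non-empty compact set of configurations with distinct poles off the closed arc. Apply Lemma E.1 to a small compact neighborhood of this set. ∎
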